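# Efficiency of ergodic estimators in fractional and mixing models under discrete observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a stationary system driven by fractional Brownian motion be recorded at a fixed time step, possibly in part or with noise. Its likelihood is usually intractable, and its parameters are estimated by matching ergodic averages. We prove that this method loses no information. The result holds for families of processes that are strongly mixing conditionally on a fractional Gaussian environment, and in particular for all families with summable mixing coefficients and smooth moments. If the law of $n$ observations is $\sqrt n$-Lipschitz in total variation, then the model is locally asymptotically normal at almost every parameter outside an explicit set of critical Hurst indices. Its Fisher information is the inverse of the best covariance of ergodic estimators. "Almost every" cannot be improved to "every". The tools are a linear response formula and the Wiener chaos expansion.

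## 1. Introduction

Consider the stationary solution of the Langevin equation
$$dX_t=b_\vartheta(X_t)\,dt+\sigma_\vartheta\,dB^H_t, \tag{1.1}$$
where $\vartheta$ collects the unknown drift, diffusion and Hurst parameters. The step $h>0$ is fixed. The data $Y_1,\dots,Y_n$ are the values $X_{kh}$, or partial, rounded or noisy versions of them.

For the scalar linear equation, Haress and Hu [11] estimate all the parameters by matching three ergodic averages with their limits. They prove asymptotic normality for $H<3/4$, $H\ne1/2$. This method needs only moments, so it remains available when the likelihood is not. We ask how much precision it gives up. The following is known.

1. For stationary Gaussian data, local asymptotic normality (LAN) and efficiency of maximum likelihood are established [4, 19]. Moment estimators are studied in [1].
2. For nonlinear (1.1), LAN in the drift is proved in [15] under continuous observation. At a fixed step, [17, 12] obtain consistency and rates for contractive drifts, but no efficiency bound. The recent preprint [22] proves LAN for a fractional stochastic volatility model.
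3. For general time series, Hansen [10] computes the best covariance within a class of moment estimators. These estimators are efficient when only the moment restrictions are known [23]. They are compared with maximum likelihood in [7, 8], under assumptions on the conditional scores. Even for finite hidden Markov models, the likelihood expansion requires a careful study of the filter [2].

In this work we prove that the best covariance $\Gamma(\vartheta)$ of ergodic estimators is also the bound for estimators that use the whole model. Provided that the parameter cannot be estimated faster than $\sqrt n$, the model is automatically LAN at almost every parameter, with information $\Gamma^{-1}$ (Theorem 4.1). Under a second order version of this condition, $\Gamma$ is the Cramér–Rao bound at every noncritical parameter (Theorem 4.2). A minimax bound holds with no condition of this kind (Theorem 4.3). For (1.1), the observation map can be any Borel function, and for $H>1/2$ the drift may have several wells (Theorem 5.1).

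The idea is the following. The derivative $\nabla_\vartheta\mathbb E_\vartheta F$ is a linear functional of $F$. If ergodic estimators cannot have arbitrarily small variance, this functional is bounded for the long run variance. It is then nearly represented by one function $f$ of a few consecutive observations. We apply this representation to statistics $F$ of the *whole sample*. This shows that the score is close to an ergodic sum of $f$, without computing any filter.

The Hilbert space defined by the long run variance, and the representation of linear response in it, come from statistical mechanics [18, 6]. Almost everywhere statements of the present kind go back, for independent data, to Le Cam [13]. The preservation of LAN under loss of information is studied in [14]. Our treatment of long memory refines the Hermite rank of [3].

Section 2 gives the assumptions. The estimators are constructed in Section 3 and their efficiency is proved in Section 4. Section 5 treats (1.1). Covariance computations are deferred to Appendix A, the verification for (1.1) to Appendix B, and two counterexamples to Appendix C.

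## 2. Preliminaries

Let $B$ have $d$ independent fractional Brownian components with indices $H_1,\dots,H_d\in(0,1)$. Put $G_k(t)=B_{k-1+t}-B_{k-1}$ for $0\le t\le1$. A *fractional environment* is a centred stationary Gaussian sequence $N=(N_k)_{k\in\mathbb Z}$ in $C([0,1];\mathbb R^d)$, with independent components, such that
$$\operatorname{Cov}(N_k,N_l)=\operatorname{Cov}(G_k,G_l)\ \ (k\ne l),\qquad \tfrac12\operatorname{Cov}(G)\le\operatorname{Cov}(N)\le\operatorname{Cov}(G). \tag{2.1}$$
The inequalities are between quadratic forms. The basic example is $N=G$. We allow $d=0$, in which case there is no environment.

Let $\Theta\subset\mathbb R^p$ be open. Under $\mathbb P_\vartheta$, let $(Y_k,N_k)_{k\in\mathbb Z}$ be stationary, where $Y_k\in\mathbb R^q$ and $N$ is a fractional environment with continuous indices $H_i(\vartheta)$. Only $Y_1,\dots,Y_n$ are observed, and their law is $P^n_\vartheta$.

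Let $\mathcal A_n$ be the space of smooth functions of $Y_1,\dots,Y_n$ that are bounded with all their derivatives, and let $\mathcal A=\bigcup_n\mathcal A_n$. With $T$ the shift, put
$$S_nf=\sum_{k=0}^{n-m}f\circ T^k,\qquad f\in\mathcal A_m.$$
A different choice of $m$ changes $S_nf$ by $O(1)$, which never matters. We write $O(\ell^{-\infty})$ for a quantity that is $O(\ell^{-r})$ for every $r$. All bounds in the assumptions are locally uniform in $\vartheta$.

**(A1) Conditional mixing.** There is a summable decreasing sequence $\rho_k$ such that, for every Borel function $|F|\le1$ of $Y_k,Y_{k+1},\dots$,
$$\big\|\mathbb E[F\mid N,(Y_j)_{j\le0}]-\mathbb E[F\mid N]\big\|_1\le\rho_k .$$

**(A2) Locality.** Uniformly in $n$ and in Borel functions $|F|\le1$ of $Y_1,\dots,Y_n$,
$$\big\|\mathbb E[F\mid N]-\mathbb E[F\mid N_j,\,-\ell\le j\le n+\ell]\big\|_2=O(\ell^{-\infty}).$$

For a multi-index $\beta\in\mathbb N^d$ put
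$$w_i=2-2H_i,\qquad w(\beta)=\sum_i\beta_iw_i,\qquad \mathcal B=\{\beta\ne0:w(\beta)<1\}.$$
We call $\vartheta$ *critical* if $w(\beta)=1$ for some $\beta$. For a single index, the critical values are $H=\frac12,\frac34,\frac56,\dots$. The critical set is closed, and it is a null set when the Hurst indices are among the coordinates of $\vartheta$.

For $c\in\mathbb R^d$, let $N+c\iota$ be the sequence of paths $N_k(t)+ct$. If $\Phi\in L^2$ depends on finitely many $N_k$, its *responses* are
$$\alpha_\beta(\Phi)=\partial_c^\beta\,\mathbb E\,\Phi(N+c\iota)\big|_{c=0},\qquad\beta\in\mathcal B .$$
For $f\in\mathcal A$ put $\alpha^\vartheta_\beta(f)=\lim_\ell\alpha_\beta(\mathbb E_\vartheta[f\mid N_j,|j|\le\ell])$. These quantities exist by Appendix A.

**(A3) Smooth moments.** For $f\in\mathcal A$, the functions $\mathbb E_\vartheta f$ and $\alpha^\vartheta_\beta(f)$ are $C^1$ in $\vartheta$. We write $D_\vartheta f=\nabla_\vartheta\mathbb E_\vartheta f$, with $f$ held fixed.

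These assumptions are in force in Sections 3 and 4. When $d=0$, they say only that the strong mixing coefficients are summable and the moments are $C^1$. No parameter is then critical. In all cases $(Y_k,N_k)$ is ergodic, by (A1) and because the covariances of $N$ tend to zero.

A model is LAN at $\vartheta$ with information $J$ if there are statistics $\Delta_n\Rightarrow\mathcal N(0,J)$ such that, under $P^n_\vartheta$ and whenever $u_n\to u$,
$$\log\frac{dP^n_{\vartheta+u_n/\sqrt n}}{dP^n_\vartheta}=u\cdot\Delta_n-\tfrac12u^\top Ju+o_P(1).$$
Estimators $\hat\vartheta_n$ are *regular* at $\vartheta$ if, for every $u$, the law of $\sqrt n(\hat\vartheta_n-\vartheta)-u$ under $P^n_{\vartheta+u/\sqrt n}$ has a limit that does not depend on $u$. We use the following known results.

**Proposition 2.1.**

(i) [24, Theorems 5.2.7 and 6.2.3] Finitely many sequences in fixed, distinct Wiener chaoses are jointly asymptotically normal if their variances converge and their fourth cumulants tend to zero.

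(ii) [5] Let $(\xi_k)$ be bounded, centred, stationary and adapted to a stationary filtration $(\mathcal M_k)$ of an ergodic system. If $\sum_k\|\mathbb E[\xi_k\mid\mathcal M_0]\|_1<\infty$, then the conditional law of $n^{-1/2}\sum_{k=1}^n\xi_k$ given $\mathcal M_0$ converges in probability to $\mathcal N(0,\sum_{k\in\mathbb Z}\mathbb E\xi_0\xi_k)$.

(iii) [20, Lemma 8.10] In a measurable family, suppose that $\sqrt n(\hat\vartheta_n-\vartheta)\Rightarrow\mu_\vartheta$ for every $\vartheta$. Then, along a subsequence, $\sqrt n(\hat\vartheta_n-\vartheta)-u\Rightarrow\mu_\vartheta$ under $P^n_{\vartheta+u/\sqrt n}$ for almost every $(\vartheta,u)$.

(iv) [21, Section 3.11] Under LAN with invertible $J$, the limit law of regular estimators is $\mathcal N(0,J^{-1})*\nu$ for some probability $\nu$. On any neighbourhood, the asymptotic minimax quadratic risk for $v\cdot\vartheta$, at scale $\sqrt n$, is at least $v^\top J^{-1}v$.

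## 3. Estimators of $\vartheta$

Fix a noncritical $\vartheta_0$. Choose a small ball $U$ around it and $\delta\in(0,1)$ such that, on $U$, all $w_i\ge\delta$ and all $|w(\beta)-1|\ge\delta$.

For $0<s\le1+\delta$, we say that $f$ has *order* $s$ if $\alpha_\beta(f)=0$ whenever $0<w(\beta)<s$. It is *admissible* if it has order $1+\delta$, that is, if all its responses vanish. The admissible functions form a subspace $\mathcal A^\vartheta$ of finite codimension in $\mathcal A$. If no $H_i$ exceeds $1/2$, then $\mathcal A^\vartheta=\mathcal A$. The quadratic functions used in [11] have $\alpha_1=0$ and $\alpha_2\neq0$, which explains the threshold $3/4$ found there.

**Proposition 3.1.** Let $f,f'\in\mathcal A_m$ and $\vartheta\in U$. If $f$ has order $s$, then for $|k|>m$,
$$|\operatorname{Cov}_\vartheta(f',f\circ T^k)|\le C_m\|f\|_\infty\|f'\|_\infty\big(\rho_{|k|-m}+|k|^{-s}\big). \tag{3.1}$$
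If $f$ is admissible, then $V_\vartheta(f',f)=\sum_{k\in\mathbb Z}\operatorname{Cov}_\vartheta(f',f\circ T^k)$ converges absolutely, and
$$n^{-1/2}(S_nf-\mathbb E_\vartheta S_nf)\Rightarrow\mathcal N(0,V_\vartheta(f)),\qquad V_\vartheta(f):=V_\vartheta(f,f).$$

The proof is in Appendix A. Let $\mathcal K_\vartheta$ be the Hilbert space obtained from $(\mathcal A^\vartheta,V_\vartheta)$ by quotient and completion. For $u,v\in\mathbb R^p$ define
$$\Gamma_\vartheta(v)=\inf\{V_\vartheta(f):f\in\mathcal A^\vartheta,\ D_\vartheta f=v\},\qquad
J_\vartheta(u)=\sup_{f\in\mathcal A^\vartheta}\{2u\cdot D_\vartheta f-V_\vartheta(f)\}. \tag{3.2}$$
Each is a nonnegative quadratic form on a subspace and is $+\infty$ elsewhere. They are dual:
$$J_\vartheta(u)=\sup_v\{2u\cdot v-\Gamma_\vartheta(v)\},\qquad\Gamma_\vartheta(v)=\sup_u\{2u\cdot v-J_\vartheta(u)\}. \tag{3.3}$$
When they are finite on $\mathbb R^p$, we denote their matrices by $\Gamma(\vartheta)$ and $J(\vartheta)$. Finiteness of $\Gamma(\vartheta)$ is the Jacobian condition: some $p$ admissible moments have an invertible Jacobian.

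Since admissibility depends on the parameter, we need a projection. List $\mathcal B$ by increasing weight, breaking ties lexicographically. Let $\mathcal B'$ consist of those $\beta$ for which $\alpha_\beta^\vartheta$, as a functional on $\mathcal A$, is not in the span of its predecessors. A *stratum* is a maximal set of noncritical parameters with the same list $\mathcal B$ and the same subset $\mathcal B'$.

Locally, strata are determined by finitely many open or closed conditions, namely inequalities between weights and linear independence of responses. So they are countably many Borel sets, and the union of their interiors is dense in the noncritical set.

Let $\mathcal S$ be the stratum of $\vartheta_0$. After shrinking $U$, we can find functions $g^\vartheta_\beta$, depending in a $C^1$ way on $\vartheta\in U$ inside a fixed finite dimensional subspace of $\mathcal A$, with $\alpha^\vartheta_\gamma(g^\vartheta_\beta)=1_{\{\beta=\gamma\}}$ for $\beta,\gamma\in\mathcal B'$. Put
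$$\Pi_\vartheta f=f-\sum_{\beta\in\mathcal B'}\alpha^\vartheta_\beta(f)\,g^\vartheta_\beta .$$
For $\vartheta\in U\cap\mathcal S$, this is a projection onto $\mathcal A^\vartheta$, and $g^\vartheta_\beta$ has order $w(\beta)$. By (3.1),
$$\operatorname{Var}_\vartheta(S_ng^\vartheta_\beta)\le Cn^{2-w(\beta)}. \tag{3.4}$$
By (A3), (3.1) and dominated convergence, $V_\vartheta(\Pi_\vartheta f)$ is continuous on $U\cap\mathcal S$. Thus $J_\vartheta(u)$ is there a supremum of continuous functions of $(\vartheta,u)$. By Lindelöf's theorem, countably many $f$ suffice. In particular $J$ is Borel.

Given $f=(f_1,\dots,f_p)$, let $f^\vartheta=\Pi_\vartheta f-\mathbb E_\vartheta\Pi_\vartheta f$. The *ergodic estimator* $\tilde\vartheta_n$ is the solution of
$$n^{-1}S_nf^{\vartheta}=0,\qquad\vartheta\in U. \tag{3.5}$$

**Theorem 3.2.** Let $\Gamma(\vartheta_0)$ be finite and $\eta>0$. One can choose $f$ and $U$ so that the following hold.

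(i) For every true value $\vartheta\in U$, almost surely (3.5) has a unique solution for large $n$, and $\tilde\vartheta_n\to\vartheta$.

(ii) For $\vartheta\in U\cap\mathcal S$, we have $\sqrt n(\tilde\vartheta_n-\vartheta)\Rightarrow\mathcal N(0,\Sigma(\vartheta))$. Here $\Sigma\ge\Gamma$ is continuous and $\|\Sigma(\vartheta_0)-\Gamma(\vartheta_0)\|<\eta$.

**Proof.** Take $f_i\in\mathcal A^{\vartheta_0}$ with $D_{\vartheta_0}f_i=e_i$ that nearly attain the infimum in (3.2). They are close in $\mathcal K_{\vartheta_0}$ to their projections on $(\ker D_{\vartheta_0})^\perp$, whose Gram matrix is $\Gamma(\vartheta_0)$.

By the ergodic theorem, $\vartheta'\mapsto n^{-1}S_nf^{\vartheta'}$ converges in $C^1$ to $\vartheta'\mapsto\mathbb E_\vartheta f^{\vartheta'}$. The limit vanishes at $\vartheta'=\vartheta$, and its derivative there is $-M_\vartheta$, where $M_\vartheta=D_\vartheta f^\vartheta$. Since $M_{\vartheta_0}=I$, for small $U$ the derivative is within $1/2$ of $-I$ for all $\vartheta,\vartheta'\in U$. The contraction principle gives (i).

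The mean value theorem and Proposition 3.1 give (ii), with $\Sigma(\vartheta)$ the Gram matrix of $M_\vartheta^{-1}f^\vartheta$. This vector is admissible and has Jacobian $I$, so $\Sigma\ge\Gamma$. ∎

In particular, on each stratum, $\Gamma$ is finite on a relatively open set and is upper semicontinuous there.

**Theorem 3.3.** Suppose that the law of $(Y_k)$ determines $\vartheta$. There is a single sequence of estimators $\tilde\vartheta_n^*$, computed from ergodic averages, such that
$$\sqrt n(\tilde\vartheta^*_n-\vartheta)\Rightarrow\mathcal N(0,\Gamma(\vartheta))$$
at almost every noncritical $\vartheta$ where $\Gamma(\vartheta)$ is finite.

**Proof.** Call this set $\Theta_1$, and measure sets with the standard Gaussian measure on $\mathbb R^p$. Fix $j\ge1$. Almost every point of $\Theta_1$ is a density point of its stratum and a point of approximate continuity of $\Gamma$. By Theorem 3.2, every small closed ball around such a point carries an estimator whose limit covariance is within $1/j$ of $\Gamma(\vartheta)$, except on a fraction $2^{-j}$ of the ball. By Vitali's theorem, finitely many disjoint such balls cover $\Theta_1$ up to measure $2^{-j}$.

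A countable separating family of moments maps these balls to disjoint compact subsets of $[-1,1]^{\mathbb N}$. Select the ball whose image is nearest to the empirical moments, and use its estimator. The selection is eventually correct by the ergodic theorem. Call the result $\tilde\vartheta_{n,j}$.

By Egorov's theorem there is $n_j>n_{j-1}$ such that, outside a further set of measure $2^{-j}$, the law of $\sqrt n(\tilde\vartheta_{n,j}-\vartheta)$ is within Prokhorov distance $1/j$ of its limit for all $n\ge n_j$. Take $\tilde\vartheta^*_n=\tilde\vartheta_{n,j}$ for $n_j\le n<n_{j+1}$ and apply the Borel–Cantelli lemma. ∎

## 4. Local asymptotic normality and efficiency

We consider two conditions, locally uniform in $\vartheta$, on all $n$ and all $F\in\mathcal A_n$ with $|F|\le1$:
$$\textbf{(R1)}\quad|\nabla_\vartheta\mathbb E_\vartheta F|\le C\sqrt n,\qquad\qquad\textbf{(R2)}\quad|\nabla^2_\vartheta\mathbb E_\vartheta F|\le Cn .$$
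Condition (R1) is equivalent to $\|P^n_\vartheta-P^n_{\vartheta'}\|_{TV}\le C\sqrt n|\vartheta-\vartheta'|$. It holds whenever the data are a parameter-free function of a smooth experiment with Fisher information $O(n)$. Taylor's formula at distance of order $n^{-1/2}$ shows that (R2) implies (R1).

**Theorem 4.1.** Assume (R1). Then $J(\vartheta)$ is finite at every noncritical $\vartheta$, and the following hold.

(i) At almost every noncritical $\vartheta$, the model is LAN with information $J(\vartheta)$.

(ii) Let $\hat\vartheta_n$ be any estimators such that $\sqrt n(\hat\vartheta_n-\vartheta)\Rightarrow\mu_\vartheta$ for every $\vartheta$. At almost every noncritical $\vartheta$, the matrix $\Gamma(\vartheta)=J(\vartheta)^{-1}$ is finite and
$$\mu_\vartheta=\mathcal N(0,\Gamma(\vartheta))*\nu_\vartheta$$
for some probability $\nu_\vartheta$.

**Theorem 4.2.** Assume (R2), and let $\vartheta$ be any noncritical point. If some estimators are regular at $\vartheta$ and their limit law has finite covariance $\Sigma$, then $\Gamma(\vartheta)$ is finite and $\Sigma\ge\Gamma(\vartheta)$.

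**Theorem 4.3.** Assume only (A1)–(A3). Let $\vartheta_0$ be interior to its stratum, with $\Gamma(\vartheta_0)$ finite. Let $v\in\mathbb R^p$ and $\gamma=\liminf_{\vartheta\to\vartheta_0}\Gamma_\vartheta(v)$. For every neighbourhood $U$ of $\vartheta_0$ and all estimators $\hat t_n$,
$$\liminf_{n\to\infty}\ \sup_{\vartheta\in U}\ n\,\mathbb E_\vartheta(\hat t_n-v\cdot\vartheta)^2\ge\gamma .$$
On a dense $G_\delta$ subset of these points $\vartheta_0$, we have $\gamma=\Gamma_{\vartheta_0}(v)$ for all $v$.

**Remark 4.4.**

(1) Under (R1), the estimator of Theorem 3.3 is efficient almost everywhere. The Jacobian condition is also necessary: if it fails on a set of positive measure, no estimator has a limit law at rate $\sqrt n$ for every parameter.

(2) If (A3) holds for bounded Borel $f$, all the assumptions pass from $Y_k$ to $\pi(Y_k)$ for any Borel map $\pi$. Thus hidden Markov models are covered with no nondegeneracy condition on the observations.

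(3) The null set in Theorem 4.1(i) can be nonempty; see Appendix C.

We keep the notation $\vartheta_0,U,\mathcal S$ of Section 3. The next lemma is proved in Appendix A. When $d=0$ it is immediate from (A1).

**Lemma 4.5.** Fix $f\in\mathcal A$. Uniformly in $\vartheta\in U\cap\mathcal S$ and in $F\in\mathcal A_n$ with $|F|\le1$,
$$|\alpha^\vartheta_\beta(F)|\le Cn^{w(\beta)/2},\qquad V_\vartheta(\Pi_\vartheta F)\le Cn,$$
$$V_\vartheta(\Pi_\vartheta F,\Pi_\vartheta f)=\operatorname{Cov}_\vartheta(F,S_n\Pi_\vartheta f)+o(\sqrt n).$$

If $J_\vartheta(u)<\infty$, the functional $f\mapsto u\cdot D_\vartheta f$ is bounded on $\mathcal K_\vartheta$. It is therefore represented by some $s_{\vartheta,u}\in\mathcal K_\vartheta$, linear in $u$, with $\|s_{\vartheta,u}\|^2=J_\vartheta(u)$. Put
$$\varepsilon_f(\vartheta,u)^2=\|s_{\vartheta,u}-\Pi_\vartheta f\|^2=J_\vartheta(u)-2u\cdot D_\vartheta\Pi_\vartheta f+V_\vartheta(\Pi_\vartheta f). \tag{4.1}$$
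By the Cauchy–Schwarz inequality,
$$|u\cdot D_\vartheta\Pi_\vartheta F-V_\vartheta(\Pi_\vartheta F,\Pi_\vartheta f)|\le\varepsilon_f(\vartheta,u)\,V_\vartheta(\Pi_\vartheta F)^{1/2}.$$
The first bound of Lemma 4.5 gives $D_\vartheta F-D_\vartheta\Pi_\vartheta F=O(n^{(1-\delta)/2})$. The other two then give the **response formula**
$$\big|u\cdot D_\vartheta F-\operatorname{Cov}_\vartheta(F,S_n\Pi_\vartheta f)\big|\le\sqrt n\,\big(C\varepsilon_f(\vartheta,u)+o(1)\big). \tag{4.2}$$
It is uniform in $\vartheta\in U\cap\mathcal S$, in $|F|\le1$ and in bounded $u$. The constant $C$ does not depend on $f$.

We now construct the central sequence at $\vartheta_0$. For $f\in\mathcal A^{\vartheta_0}$ let
$$Z_n(f)=n^{-1/2}(S_nf-\mathbb E_{\vartheta_0}S_nf).$$
For each $u$ in a basis of $\{J_{\vartheta_0}<\infty\}$, take $f_j\to s_{\vartheta_0,u}$ with $\|f_{j+1}-f_j\|<2^{-j}$. Let $j(n)\to\infty$ so slowly that $\|Z_n(f_{j+1})-Z_n(f_j)\|_2<2^{-j}$ for $j\le j(n)$. Put $\Delta_n(u)=Z_n(f_{j(n)})$ and extend linearly. By Proposition 3.1,
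$$\Delta_n(u)\Rightarrow\mathcal N(0,J_{\vartheta_0}(u)),\qquad\limsup_n\|\Delta_n(u)-Z_n(f)\|_2\le\varepsilon_f(\vartheta_0,u). \tag{4.3}$$

Formula (4.2) is an approximate differential equation for $P^n_\vartheta$. The next proposition integrates it.

**Proposition 4.6.** Let $J_{\vartheta_0}(u)<\infty$. Let $\vartheta_n(t)$, $0\le t\le1$, be Lipschitz paths from $\vartheta_0$ such that $u_n(t)=\sqrt n\,\dot\vartheta_n(t)$ is uniformly bounded. Suppose that

(a) the measure of $\{t:\vartheta_n(t)\notin\mathcal S\}$ tends to zero;

(b) $u_n(t)\to u$ and $J_{\vartheta_n(t)}(u_n(t))\to J_{\vartheta_0}(u)$ in measure;

(c) $t\mapsto P^n_{\vartheta_n(t)}$ is Lipschitz in total variation, uniformly in $n$.

Then $\mathcal L_n=dP^n_{\vartheta_n(1)}/dP^n_{\vartheta_0}$ satisfies
$$\log\mathcal L_n=\Delta_n(u)-\tfrac12J_{\vartheta_0}(u)+o_P(1).$$

**Proof.** Fix $f\in\mathcal A^{\vartheta_0}$ with $\varepsilon=\varepsilon_f(\vartheta_0,u)\le1$. Write $Z=Z_n(f)$, $a=u\cdot D_{\vartheta_0}f$ and $\mathbb E_t=\mathbb E_{\vartheta_n(t)}$. Then
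$$|a-J_{\vartheta_0}(u)|\le\varepsilon J_{\vartheta_0}(u)^{1/2},\qquad \mathbb E_tZ=ta+o(1)\ \text{ uniformly in }t.$$
Along the path the responses of $f$ are $O(n^{-1/2})$, by (A3). So (3.4) allows us to replace $S_n\Pi_\vartheta f$ by $S_nf$ in (4.2).

Let $0\le\chi\le1$ be smooth, equal to $1$ on $[-R,R]$ and supported in $[-R-1,R+1]$. For $F\in\mathcal A_n$ with $|F|\le1$ put
$$F_t=F\,\chi(Z)\exp\{(1-t)Z-\tfrac12(1-t^2)a\}.$$
Then $F_t\in\mathcal A_n$, $|F_t|\le C_R$ and $\partial_tF_t=-(Z-ta)F_t$. By (c), the function $t\mapsto\mathbb E_tF_t$ is Lipschitz, uniformly in $n$ and $F$. Almost everywhere,
$$\frac d{dt}\mathbb E_tF_t=n^{-1/2}u_n(t)\cdot D_{\vartheta_n(t)}F_t-\mathbb E_t[(Z-ta)F_t].$$
When $\vartheta_n(t)\in\mathcal S$, (4.2) bounds the absolute value of this by $C_R\,\varepsilon_f(\vartheta_n(t),u_n(t))+o(1)$. By (a), (b) and (4.1), this bound converges in measure to $C_R\varepsilon$.

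Integrate over $t$ and take the supremum over $F$. Since smooth functions determine the total variation norm,
$$\limsup_n\big\|\chi(Z)P^n_{\vartheta_n(1)}-\chi(Z)e^{Z-a/2}P^n_{\vartheta_0}\big\|_{TV}\le C_R\,\varepsilon .$$
Therefore
$$\limsup_n\mathbb E_{\vartheta_0}\big[1_{\{|Z|\le R\}}\,|\mathcal L_ne^{-Z+a/2}-1|\big]\le C_R\,\varepsilon .$$
Also $\limsup_n\mathbb P_{\vartheta_0}(|Z|>R)\le C/R^2$. Neither constant depends on $f$. Let $\varepsilon\to0$, then $R\to\infty$, and use (4.3). ∎

**Proof of Theorem 4.1.** We first show that $J(\vartheta_0)$ is finite. Let $f\in\mathcal A^{\vartheta_0}$ and $a=u\cdot D_{\vartheta_0}f\neq0$. Under $\vartheta_0$ and $\vartheta_0+u/\sqrt n$, the means of $Z_n(f)$ tend to $0$ and $a$. Both variances tend to $V_{\vartheta_0}(f)$, by Lemma A.3.

By Chebyshev's inequality, the two probabilities of $\{|Z_n(f)|>|a|/2\}$ asymptotically differ by at least $1-8V_{\vartheta_0}(f)/a^2$. By (R1), they differ by at most $1/2$ when $|u|$ is small. For such $u$ we get $a^2\le16V_{\vartheta_0}(f)$ for all $f$, that is, $J_{\vartheta_0}(u)\le16$.

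(i) Almost every noncritical $\vartheta_0$ is a density point of its stratum and a point of approximate continuity of $J$. There is then a set $E\subset\mathcal S$, of density one at $\vartheta_0$, along which $J\to J(\vartheta_0)$. Let $u_n\to u$. For every $\eta>0$,
$$\int_{|u'-u|<\eta}\int_0^11\{\vartheta_0+tu'/\sqrt n\notin E\}\,dt\,du'\to0 .$$
Hence there are $u'_n\to u$ for which the inner integral tends to zero. Proposition 4.6 applies to the segments $\vartheta_0+tu_n'/\sqrt n$. By (R1), replacing $u_n'$ by $u_n$ changes the likelihood ratio by $o(1)$ in $L^1$.

(ii) Apply Proposition 2.1(iii). By (R1), the convergence extends from almost every $u$ to every $u$. So along a subsequence $\hat\vartheta_n$ is regular at almost every $\vartheta$. Take such a point where LAN holds. If $J_\vartheta(u)=0$, then $\|P^n_{\vartheta+u/\sqrt n}-P^n_\vartheta\|_{TV}\to0$. Thus $\mu_\vartheta$ is invariant under translation by $u$, which forces $u=0$. Now apply (3.3) and Proposition 2.1(iv). ∎

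**Proof of Theorem 4.2.** Take $\vartheta_0=\vartheta$. By Theorem 4.1, $J(\vartheta)$ is finite. By (4.2), (4.3) and (R2),
$$\big|\mathbb E_{\vartheta+u/\sqrt n}F-\mathbb E_\vartheta F-\operatorname{Cov}_\vartheta(F,\Delta_n(u))\big|\le C|u|^2+o(1).$$
This is uniform in smooth $|F|\le1$, hence also in Borel $|F|\le1$.

Take $F=\psi(\sqrt n\,v\cdot(\hat\vartheta_n-\vartheta))$ with $\psi\in C^1_b$. Let $\xi$ have the limit law of $\sqrt n\,v\cdot(\hat\vartheta_n-\vartheta)$. Regularity gives
$$|\mathbb E\psi(\xi+v\cdot u)-\mathbb E\psi(\xi)|\le\big(J_\vartheta(u)\operatorname{Var}\psi(\xi)\big)^{1/2}+C\|\psi\|_\infty|u|^2 .$$
Replace $u$ by $tu$, divide by $t$ and let $t\downarrow0$. Then let $\psi$ tend to the identity. We obtain $(v\cdot u)^2\le J_\vartheta(u)\,v^\top\Sigma v$ for all $u$. By (3.3), $\Gamma_\vartheta(v)\le v^\top\Sigma v$. ∎

**Proof of Theorem 4.3.** The information may now be infinite in some directions, so we construct a least favourable curve. Let $0<\gamma'<\gamma$. Shrink $U$ so that $U\subset\mathcal S$, the matrix $\Gamma$ is bounded on $U$, and $\Gamma_\vartheta(v)\ge\gamma'$ on $U$.

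The field $u(\vartheta)=\Gamma(\vartheta)v/\Gamma_\vartheta(v)$ is bounded. It satisfies $v\cdot u(\vartheta)=1$ and, by (3.3), $J_\vartheta(u(\vartheta))=1/\Gamma_\vartheta(v)$. Hence, for every $f\in\mathcal A$,
$$2u(\vartheta)\cdot D_\vartheta\Pi_\vartheta f-V_\vartheta(\Pi_\vartheta f)\le1/\gamma' .$$

Consider the Euler polygons of this field from $\vartheta_0$, on a short time interval. A subsequence converges uniformly to a Lipschitz curve $\vartheta(s)$ in $U$, with weak convergence of the derivatives. The constraints above are affine in $u$ with coefficients continuous in $\vartheta$, so they pass to the limit. Since countably many $f$ suffice, for almost every $s$,
$$v\cdot\dot\vartheta(s)=1,\qquad 0<j(s):=J_{\vartheta(s)}(\dot\vartheta(s))\le1/\gamma' .$$
Positivity follows from (3.3).

Formula (4.2) with $f=0$ shows that the model $(P^n_{\vartheta(s)})_s$ is $C\sqrt n$-Lipschitz in total variation. At any Lebesgue point $s_0$ of $(\dot\vartheta,j)$, Proposition 4.6 with base point $\vartheta(s_0)$ shows that this model is LAN with information $j(s_0)$. Since $v\cdot\vartheta(s)=v\cdot\vartheta_0+s$, Proposition 2.1(iv) gives the lower bound $\gamma'$. Let $\gamma'\uparrow\gamma$.

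Finally, a semicontinuous function is continuous on a dense $G_\delta$ set. Apply this to the functions $\Gamma_\vartheta(e_i+e_j)$, which determine $\Gamma(\vartheta)$. ∎

## 5. The fractional Langevin equation

Consider (1.1) in $\mathbb R^d$, where the components of the noise may have different Hurst indices. Let $H_i(\vartheta)$, the invertible matrix $\sigma_\vartheta$ and a noise level $\tau_\vartheta>0$ be smooth in $\vartheta$. Let $b_\vartheta(x)$ be smooth in $(\vartheta,x)$.

Locally uniformly in $\vartheta$, assume that $\nabla_xb$ is bounded, that all derivatives of $b$ have polynomial growth, and that
$$\langle b_\vartheta(x),x\rangle\le C-\lambda|x|^2\quad\text{for some }\lambda>0 .$$
Assume also one of the following:

(a) $\langle\nabla_xb_\vartheta(x)z,z\rangle\le-\lambda|z|^2$ for all $x,z$;

(b) $H_i>1/2$ for all $i$.

Let $X$ be the stationary solution, that is, the limit in law of the shifted solution started at $0$ (compare [9]). Let $\xi_k$ be independent standard Gaussian vectors, independent of $X$, and put
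$$Y_k=\pi(X_{kh},\tau_\vartheta\xi_k).$$

**Theorem 5.1.** For every $h>0$ and every Borel map $\pi$ into $\mathbb R^q$, conditions (A1)–(A3) and (R2) hold on each relatively compact open subset of $\Theta$. The responses are the derivatives of $\mathbb E_\vartheta f$ in $c$ when $\sigma_\vartheta c$ is added to the drift, time being measured in units of $h$.

Consequently, the model is LAN with information $J(\vartheta)$ at almost every noncritical parameter. At every noncritical parameter, ergodic estimators match the asymptotic covariance of any regular estimator, or improve on it, up to an arbitrarily small error.

The proof is in Appendix B. The theorem covers exact observation, observation of one coordinate, rounded or binary data, additive errors of unknown size, and returns with volatility $e^{X_{kh}}$. We make no claim at the critical indices, and the lower bounds concern the stationary solution only.

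## Appendix A. Detailed computations

All constants are uniform in $\vartheta\in U$. A *block* $I$ of length $L$ is a set of $L$ consecutive indices, identified with the corresponding time interval. We write $L^2(I)$ for the square integrable functions of $(N_k)_{k\in I}$.

For a step function $\varphi$, let $N^i(\varphi)$ be its integral against the concatenated paths $N^i_k$. By (2.1), its variance is comparable to $\int|x|^{1-2H_i}|\hat\varphi(x)|^2dx$. The dual norm, with weight $|x|^{2H_i-1}$, is controlled by the $C^1$ norm on functions supported in a fixed interval. By extension, duality and scaling, for $\varphi$ supported in $I$,
$$\Big|\int\varphi\psi\Big|\le CL^{w_i/2}\,\|N^i(\varphi)\|_2\,\sup_I\big(|\psi|+L|\psi'|\big). \tag{A.1}$$
In particular, $N^i(\varphi)\mapsto\int\varphi$ is represented by a Gaussian variable $\mathsf e_i\in L^2(I)$ of norm at most $CL^{w_i/2}$. The Cameron–Martin formula gives, for $\Phi\in L^2(I)$,
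$$\alpha_\beta(\Phi)=\mathbb E\big[\Phi:\!\mathsf e^\beta\!:\big],\qquad|\alpha_\beta(\Phi)|\le CL^{w(\beta)/2}\|\Phi\|_2, \tag{A.2}$$
where colons denote the Wick product.

**Lemma A.1.** Let $I,I'$ be blocks of lengths $L\ge L'$ at distance $r\ge\eta L$. Let $\Phi\in L^2(I)$, and let $\Phi'\in L^2(I')$ have order $s\le1+\delta$. Then
$$|\operatorname{Cov}(\Phi,\Phi')|\le C_\eta\,(LL'/r^2)^{s/2}\,\|\Phi\|_2\|\Phi'\|_2 .$$

**Proof.** Put $x=LL'/r^2$. By the Cauchy–Schwarz inequality we may assume that $x$ is small. Let $A_i$ be the projection from the Gaussian space of $N^i$ on $I'$ to that on $I$. As a bilinear form, it has kernel
$$K_i(t,t')=H_i(2H_i-1)|t-t'|^{-w_i}.$$
Fix $t_0\in I'$, and let $A_i^0$ have kernel $K_i(t,t_0)$. Applying (A.1) in each variable gives
$$\|A_i\|+\|A_i^0\|\le Cx^{w_i/2},\qquad\|A_i-A^0_i\|\le C\frac{L'}r\,x^{w_i/2}\le Cx^{(1+w_i)/2}.$$
In particular $\|A_i\|\le1$.

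Decompose $\Phi$ and $\Phi'$ into chaoses according to their degree $\beta_i$ in each component. Then
$$\operatorname{Cov}(\Phi,\Phi')=\sum_{\beta\ne0}\langle\Phi_\beta,A^{\otimes\beta}\Phi'_\beta\rangle .$$
If $w(\beta)\ge s$, a bounded number of the factors already has total weight at least $s$. Hence $\|A^{\otimes\beta}\|\le Cx^{s/2}$.

If $w(\beta)<s$, then $(A^0)^{\otimes\beta}\Phi'_\beta=0$. Indeed, $A_i^0$ factors through $\varphi\mapsto\int\varphi$, so this vector is a multiple of $\alpha_\beta(\Phi')$. Hence
$$\|A^{\otimes\beta}\Phi'_\beta\|\le Cx^{(1+\delta)/2}\|\Phi'_\beta\|.$$
Sum over $\beta$ by the Cauchy–Schwarz inequality. ∎

Let $E_l$ be the conditional expectation given $N_j$, $|j|\le2^l$. Let $\mathbb D$ be the space of functions of $N$ with
$$\|\Phi\|_{\mathbb D}=\|\Phi\|_2+\sum_{l\ge0}16^l\|\Phi-E_l\Phi\|_2<\infty .$$
Functions of finite blocks are dense in $\mathbb D$. By (A.2), the $\alpha_\beta$ extend to continuous, shift invariant functionals on $\mathbb D$. By (A2), $\hat f=\mathbb E[f\mid N]$ belongs to $\mathbb D$ for $f\in\mathcal A$, and $\alpha^\vartheta_\beta(f)=\alpha_\beta(\hat f)$.

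Put $\nu=N_1(1)$ and $h_\beta=\,:\!\nu^\beta\!:/\beta!$. Then $\alpha_\gamma(h_\beta)=1_{\{\beta=\gamma\}}$. Thus
$$Q_s\Phi=\Phi-\sum_{0<w(\beta)<s}\alpha_\beta(\Phi)h_\beta$$
is a bounded projection of $\mathbb D$ onto the functions of order $s$. Write $Q=Q_{1+\delta}$.

**Lemma A.2.** If $\Phi,\Phi'\in\mathbb D$ and $\Phi'$ has order $s$, then
$$|\operatorname{Cov}(\Phi,\Phi'\circ T^k)|\le C(1+|k|)^{-s}\|\Phi\|_{\mathbb D}\|\Phi'\|_{\mathbb D}.$$

**Proof.** Write $\Phi=\sum_l\Phi_l$, where $\Phi_0=E_0\Phi$ and $\Phi_l=(E_l-E_{l-1})\Phi$. Likewise $\Phi'=\sum_{l'}Q_s\Phi'_{l'}$, and $\|Q_s\Phi'_{l'}\|_2\le C2^{l'/2}\|\Phi'_{l'}\|_2$ by (A.2).

For the pair $(l,l')$, use blocks of common length $L=2^{1+\max(l,l')}+1$. Apply Lemma A.1 if $|k|\ge2L$, and the Cauchy–Schwarz inequality otherwise. The resulting bound is
$$C(1+|k|)^{-s}\,16^{l+l'}\|\Phi_l\|_2\|\Phi'_{l'}\|_2 .$$
Now sum over $l$ and $l'$. ∎

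**Proof of Proposition 3.1.** We have
$$\operatorname{Cov}(f',f\circ T^k)=\mathbb E\operatorname{Cov}(f',f\circ T^k\mid N)+\operatorname{Cov}(\hat f',\hat f\circ T^k). \tag{A.3}$$
So (3.1) follows from (A1) and Lemma A.2.

Let $f$ be admissible and centred. Apply Proposition 2.1(ii) to $(f-\hat f)\circ T^k$, with $\mathcal M_k=\sigma(N,Y_j:j\le k+m)$. It shows that $n^{-1/2}S_n(f-\hat f)$ is asymptotically normal conditionally on $N$, with a deterministic variance. It remains to prove the central limit theorem for $\hat f$.

By Lemma A.2 and density, we may replace $\hat f$ by $Q$ applied to a centred polynomial in finitely many $N^i(\varphi)$. Write each $\varphi$ as a multiple of $1_{[0,1]}$ plus a function $\varphi_0$ with zero integral. The function becomes a combination of Wick monomials of two kinds: $:\!\nu^\beta\!:$ with $w(\beta)\ge1+\delta$, and monomials containing a factor $N^i(\varphi_0)$.

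The covariance of two factors of component $i$ at lag $k$ is $O(|k|^{-w_i})$. It is $O(|k|^{-1-w_i})$ if one of them has zero integral. The fourth cumulant of each homogeneous part of $S_n\hat f$ is a sum over four time indices and over connected diagrams on them. In each diagram, every edge has decay exponent at least $\delta$, and the edges at each vertex have total exponent at least $1+\delta$.

Let $r_1\le r_2\le r_3$ be the three gaps between the ordered indices, each increased by one. Assign each edge to the largest gap that it spans, and let $\gamma_j$ be the total exponent assigned to $r_j$. Then:

- $\gamma_3\ge\delta$, because the diagram is connected;
- $\gamma_2+\gamma_3\ge1+\delta$, because cutting two gaps isolates a vertex;
- $\gamma_1+\gamma_2+\gamma_3\ge2+\delta$, by summing over the vertices.

The diagram is therefore at most $Cr_1^{-1}r_2^{-1}r_3^{-\delta}$. The cumulant is $O(n^{2-\delta}\log^2n)=o(n^2)$, and Proposition 2.1(i) applies. ∎

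**Proof of Lemma 4.5.** We first record a truncation bound. For $F\in\mathcal A_n$, write $\hat F=F^\circ+F^\bullet$, where $F^\circ$ is the conditional expectation given the block $[-\ell,n+\ell]$. Splitting the sum in $\|\cdot\|_{\mathbb D}$ at $2^l=2(n+\ell)$ and using (A2), we get
$$\|F^\circ\|_{\mathbb D}\le C(n+\ell)^4\|F\|_\infty,\qquad\|F^\bullet\|_{\mathbb D}\le(n+\ell)^4\|F\|_\infty\,O(\ell^{-\infty}). \tag{A.4}$$
If $F$ is admissible, we apply $Q$ to both terms. Both become admissible, the block is unchanged, and each changes by $O(\|F^\bullet\|_{\mathbb D})$. Below, $\ell$ is always a positive power of $n$. By Lemma A.2, all sums of covariances involving a term $F^\bullet$ are then $O(n^{-\infty})$.

The first assertion follows from (A.2) and (A.4) with $\ell=\lceil\sqrt n\rceil$.

For the second, put
$$\tilde F=F-\sum_{\beta\in\mathcal B'}\alpha_\beta(F)\,\frac1n\sum_{k=0}^{n-1}\big(g_\beta\circ T^k-\mathbb Eg_\beta\big).$$
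This function is admissible. It differs from $\Pi F$ by a constant and a bounded coboundary, so $V(\tilde F)=V(\Pi F)$. It depends on $n+O(1)$ observations. By the first assertion and (3.4),
$$\|\tilde F\|_\infty\le C\sqrt n,\qquad\|\tilde F\|_2\le C.$$
In $V(\tilde F)$, the lags $|k|\le4n$ therefore contribute $O(n)$. For the other lags use (A.3). The conditional covariances contribute at most $C\|\tilde F\|_\infty^2\sum_k\rho_k=O(n)$. By (A.4) and Lemma A.1, the remaining terms contribute at most
$$C\sum_{|k|>4n}(n/|k|)^{1+\delta}+o(1)=O(n).$$

For the third assertion, write $f$ for $\Pi_\vartheta f$. Since $V(g_\beta,f)=O(1)$, we have $V(\Pi F,f)=V(F,f)+o(\sqrt n)$. The difference $V(F,f)-\operatorname{Cov}(F,S_nf)$ is the sum of $\operatorname{Cov}(F,f\circ T^k)$ over the $k$ that do not occur in $S_nf$.

Those $k$ within distance $\eta n$ of $[0,n]$ form two intervals. They contribute $O(\sqrt{\eta n})+O(1)$, by (3.1) and the Cauchy–Schwarz inequality.

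For the other $k$, the conditional covariances sum to $O(1)$. Truncate $\hat F$ with $\ell=\lceil\sqrt n\rceil$ and $\hat f$ with $\ell=\lceil n^{\delta/4}\rceil$. By Lemma A.1, the remaining sum is at most
$$C_\eta\sum_{r\ge\eta n/2}\big(n^{1+\delta/4}/r^2\big)^{(1+\delta)/2}+o(1)\le C_\eta\,n^{1-(1-\delta/4)(1+\delta)/2}=o(\sqrt n).$$
Let $\eta\to0$. ∎

**Lemma A.3.** If $f\in\mathcal A^{\vartheta_0}$ and $\vartheta_n=\vartheta_0+u/\sqrt n$, then $n^{-1}\operatorname{Var}_{\vartheta_n}(S_nf)\to V_{\vartheta_0}(f)$.

**Proof.** Under $\mathbb P_{\vartheta_n}$ put $f_n=f-\sum_{\beta\in\mathcal B}\alpha^{\vartheta_n}_\beta(f)h_\beta$. The coefficients are $O(n^{-1/2})$ and $\|S_nh_\beta\|_2=o(n)$. Hence $\|S_n(f-f_n)\|_2=o(\sqrt n)$.

Since $\mathbb E[f_n\mid N]=Q\hat f$, (A.3) and Lemma A.2 bound the covariances of $f_n$ by a fixed summable sequence. By (A3), each of them converges to the corresponding covariance of $f$ under $\mathbb P_{\vartheta_0}$. Dominated convergence concludes the proof. ∎

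## Appendix B. Proof of Theorem 5.1

A change of time scale reduces the problem to $h=1$ and preserves the assumptions. We work on a compact set of parameters. The plan is to extract independent Gaussian variables from the noise, so that $(X_k)$ becomes a Markov chain given what remains.

**Step 1: splitting the noise.** For a small $\eta>0$, take a smooth nonzero $\phi:[0,1]\to[0,1]$ with $\phi(0)=0$ and $\phi'$ supported in $(1-\eta,1)$. Take $\phi(1)=0$ in case (a) and $\phi(1)=1$ in case (b).

Consider one component of the noise. Let $\Lambda_H$ be the Fourier multiplier $c_H|x|^{1/2-H}$, normalised so that $W(\Lambda_H1_{[0,t]})$ is a fractional Brownian motion when $W$ is white noise. Define $M_H:\ell^2(\mathbb Z)\to L^2(\mathbb R)$ by
$$M_Hz=\Lambda_H^{-1}\sum_kz_k\,\phi'(\cdot-k+1).$$
For every $j$, the $2\pi$-periodisation of $|x|^{2H-1}|\log|x||^j|\widehat{\phi'}(x)|^2$ is bounded. At the origin this uses $\widehat{\phi'}(0)=0$ in case (a) and $H>1/2$ in case (b). So $M_H$ is bounded and is smooth in $H$ for the operator norm.

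Choose $\epsilon>0$ with $\epsilon^2\|M_H\|^2\le1/2$, and put
$$N_k(t)=W\big((I-\epsilon^2M_HM_H^*)^{1/2}\Lambda_H1_{[k-1,k-1+t]}\big).$$
Then
$$\operatorname{Cov}(N_k(t),N_l(s))=\operatorname{Cov}(G_k(t),G_l(s))-\epsilon^21_{\{k=l\}}\phi(t)\phi(s),$$
and (2.1) holds. Doing this independently for each component, we may write
$$G_k=N_k+\epsilon\phi\,\zeta_k,$$
where the $\zeta_k$ are independent standard Gaussian vectors, independent of $W$.

Each $H$-derivative of $N_k(t)-N_k(s)$ has $L^2$ norm $O(|t-s|^{H/2})$. By Kolmogorov's criterion, $H\mapsto N_k$ is smooth in the supremum norm, and its derivatives have all moments, uniformly in $k$.

**Step 2: the conditional chain.** For $g\in C([0,1];\mathbb R^d)$, let $\Psi(x,g)$ be the value at time $1$ of the solution of
$$x_t=x+\int_0^tb(x_s)\,ds+\sigma g(t).$$
Then $X_k=\Psi(X_{k-1},G_k)$. Differentiating $|x_t-\sigma g(t)|^2$ and using dissipativity gives
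$$|\Psi(x,g)|\le e^{-\lambda/2}|x|+C(1+\|g\|_\infty). \tag{B.1}$$

The derivative of $\zeta\mapsto\Psi(x,g+\epsilon\phi\zeta)$ is $\epsilon\,\Xi\sigma$, where
$$\Xi=\phi(1)I+\int_0^1U_t\,\nabla b(x_t)\,\phi(t)\,dt$$
and $U_t$ is the linearised flow from $t$ to $1$. On the support of $\phi$ we have $U_t=I+O(\eta)$. For small $\eta$, the symmetric part of $\Xi$ is therefore uniformly negative definite in case (a), and uniformly positive definite in case (b).

As a function of $\sigma\zeta$, the map is thus strongly monotone up to sign. It is a diffeomorphism of $\mathbb R^d$, uniformly bi-Lipschitz. Consequently, given $N$, the sequence $(X_k)$ is a Markov chain with a smooth transition density $\kappa_\vartheta(x'\mid x,N_k)$. By the change of variables formula, $\kappa_\vartheta$ is bounded below on bounded sets. All derivatives of $\log\kappa_\vartheta(x'\mid x,g)$ in $(\vartheta,g)$ grow at most polynomially in $|x|+|x'|+\|g\|_\infty$.

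**Step 3: coupling.** We use a drift and minorisation argument in a random environment, in the spirit of [16]. Take two chains in the same environment $N+c\iota$, $|c|\le1$. Their initial values may depend on $N$ and are assumed to have bounded moments of all orders. Couple them maximally at each step. We claim that
$$\mathbb P(X_\ell\ne X'_\ell)=O(\ell^{-\infty}). \tag{B.2}$$

The variable $\sum_{k\le\ell}\|N_k\|_\infty$ is a norm of a Gaussian vector. Its mean is $O(\ell)$. Its weak variance is at most
$$C\sum_{k,l\le\ell}(1+|k-l|)^{-\min_iw_i}=O(\ell^{2-\eta'})$$
for some $\eta'>0$. By Gaussian concentration, it is at most $C\ell$ outside an event of probability $O(\ell^{-\infty})$. The same holds for $\sum_{k\le\ell}|\zeta_k|$ and $|X_0|$, for each chain.

Outside these events, (B.1) gives
$$\sum_{k\le\ell}\big(|X_{k-1}|+|X'_{k-1}|+\|N_k\|_\infty\big)\le R\ell$$
for a constant $R$. At least $\ell/2$ of the summands are then at most $2R$. Given $N$, the $k$-th summand is known at time $k-1$. When it is at most $2R$, the chains meet at time $k$ with conditional probability at least some $\epsilon_R>0$. The probability of failing at $\ell/2$ such times is at most $(1-\epsilon_R)^{\ell/2}$. This proves (B.2).

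Let $X^{[\ell]}$ be the chain started from $0$ at time $-\ell$, and let $Y^{[\ell]}$ be its observations. By (B.1), its moments are bounded. By (B.2), the joint law of $N$ and $(X^{[\ell]}_k)_{k\ge0}$ converges in total variation at rate $O(\ell^{-\infty})$. The limit is stationary and is a Markov chain given $N$, with the same kernels.

For $F$ a function of $n$ observations, $\mathbb E[F(Y^{[\ell]})\mid N]$ depends only on $N_j$, $-\ell<j\le n$. This gives (A2). Coupling the stationary chain with a chain restarted from $0$ at time $0$ gives (A1).

**Step 4: smoothness.** Let $|F|\le1$ be a Borel function of $n$ observations. For $\ell\ge n$, let $m_\ell(\vartheta,c)$ be the expectation of $F(Y^{[\ell]})$ in the environment $N+c\iota$.

Given $W$, whose law does not depend on $(\vartheta,c)$, the variables $(X^{[\ell]}_k,\tau_\vartheta\xi_k)$, $-\ell<k\le n$, have a joint density. It is a product of $n+\ell$ transition densities. By Steps 1 and 2, all derivatives of their logarithms in $(\vartheta,c)$ have bounded moments. Hence $m_\ell$ is smooth and
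$$\|m_\ell\|_{C^j}\le C_j\ell^j .$$
The first logarithmic derivatives are martingale differences, so their sum has second moment $O(\ell)$. This gives the sharper bound $|\nabla^2m_\ell|\le C\ell$.

By (B.2), $\sup|m_{\ell+1}-m_\ell|=O(\ell^{-\infty})$. The interpolation inequality
$$\|m\|_{C^j}\le C\|m\|_{C^0}^{1/2}\|m\|_{C^{2j}}^{1/2}$$
on balls gives the same rate in every $C^j$, uniformly in $F$. So $m=\lim_\ell m_\ell$ is smooth, and
$$|\nabla^2m|\le|\nabla^2m_n|+C\le Cn .$$
This proves (R2).

Finally, as in (A.4), $\mathbb E[F(Y^{[\ell]})\mid N]\to\hat F$ in $\mathbb D$. Therefore $\alpha^\vartheta_\beta(F)=\partial^\beta_cm(\vartheta,0)$, which proves (A3) and identifies the responses. The remaining assertions follow from Theorems 3.2, 4.1 and 4.2. ∎

## Appendix C. Two examples

**C.1. The exceptional set can be nonempty.** Let $\xi_k$ be independent signs with mean $\vartheta\in(-1,1)$, and let $\zeta_k$ be independent standard normal variables, independent of the signs. Observe
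$$Y_k=(\xi_{k-1}\xi_k,\ \vartheta+\zeta_k).$$
This model is identifiable and $1$-dependent, and it satisfies (A1)–(A3) and (R2) with $d=0$. The first coordinates determine $(\xi_0,\dots,\xi_n)$ up to a common sign. At $\vartheta=0$, the log-likelihood ratios therefore converge, jointly in $u$, to
$$uZ_1+\log\cosh(uZ_2)-u^2,$$
where $Z_1,Z_2$ are independent standard normal variables. The even part of this expression is random, so the model is not LAN at $0$.

**C.2. Mixing cannot be replaced by decay of covariances.** Let $Y_k=(Y_{k-1}+\xi_k)/2$ be stationary, with $\xi_k$ independent Bernoulli variables of mean $\vartheta$. Functions in $\mathcal A$ have smooth means and exponentially decaying covariances. They satisfy
$$D_\vartheta f=\frac{V_\vartheta(f,\xi_1)}{\vartheta(1-\vartheta)},$$
so $\Gamma(\vartheta)=\vartheta(1-\vartheta)$. However, the binary digits of the single observation $Y_1$ determine $\vartheta$ almost surely. The conclusion of Theorem 4.3 thus fails without (A1).
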